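\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Kn}[2]{\|#1\|_{L^2+#2H^1}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dpl}{d_{\mathrm{pl}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{Uniform Inf-Sup Norm Equivalence for Stokes Flow with Navier Slip\\ in Close-Packed Pillar Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Stokes equations \sep Navier slip \sep Perforated domains \sep Close packing \sep Operator preconditioning
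\end{keyword}

\begin{abstract}
When the throats of a pillar array are much narrower than the slip length of its walls, the Stokes pressure Schur complement is not uniformly equivalent to its no-slip counterpart. We extend the inf-sup norm equivalence of Xin, Xie, Zhang, Gong and Xu from periodic no-slip arrays to Navier slip, without periodicity and without a lower bound on the gaps. We assume that each slipping grain satisfies a two-sided ball condition, that nearby solid satisfies an interior ball condition of the same radius, and that curvature plus friction is bounded below in a scale-invariant way. Balls of comparable radii in a box qualify for all slip lengths, including perfect slip.

In every dimension $n\ge2$, the inf-sup norm is then equivalent to the sum of the no-slip inf-sup norm and an $L^2+\sigma H^1$ norm, where the weight $\sigma$ is given in closed form. The constants do not depend on the number of grains, the gaps, the slip lengths or the time step. Under a uniform Hardy inequality the no-slip term can be dropped. For such planar packings extruded between two no-slip plates, the norm has a third, axial term. For a square array of circular pillars between plates, we show that a uniformly equivalent weighted sum norm, even with a matrix weight, exists if and only if the slip length is at most of the order of the period. All results concern the continuous problem.
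\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Particle sorters \cite{Huang}, fibrous filters and packed beds force a viscous fluid through the throats between solid grains. On coated surfaces, and in gas flow through fine pores, the fluid obeys Navier's condition with a slip length $b$ that need not be small compared with the throats. A pore-scale solver then faces four independent parameters: the number of grains, the gap between them, the slip length and the time step.

Let $\Omega\subset\R^n$ be the fluid domain, $V$ the velocity space and $a$ the velocity energy. The quadratic form of the pressure Schur complement is the square of
\[
 \norm{q}_{*,b}=\sup\Bigl\{\int_\Omega q\,\dv v : v\in V,\ a(v)\le1\Bigr\},
\]
and a robust block preconditioner requires a tractable equivalent of this norm \cite{MW}. For no-slip walls and a periodic array whose pillar size is proportional to the period $\eps$, Xin, Xie, Zhang, Gong and Xu \cite{XXZGX} proved
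\begin{equation}\label{eq:source}
 \norm{q}_{*,0}\asymp\Kn{q}{\eps}
 :=\inf_\phi\bigl(\norm{q-\phi}^2+\norm{\eps\nabla\phi}^2\bigr)^{1/2}.
\end{equation}
Their constants degenerate at close packing. Xin, Xie and Gong \cite{XXG} replaced $\eps$ by the distance $d$ to the boundary, and obtained the equivalence on every domain with a Hardy inequality.

Slip changes the answer. In a throat of width $h$ between two unit disks, $\norm{q}_{*,b}^2$ can exceed $\norm{q}_{*,0}^2$ by a factor of order $1+\min\{b,1\}/h$ (Remark~\ref{rem:needed}). The new resistance depends on the gap, the friction and the curvature of the walls, so no weight built from $d$ alone can describe it.

Our main result gives the correct norm. Let $T_0$ be the no-slip solid, and let $T_1,\dots,T_N$ be grains with slip lengths $b_i\in(0,\infty]$ that are smooth on the scales $R_i$. Put $\beta_0=0$ and $\beta_i=\min\{b_i,R_i\}$. Write $d_i$ for the distance to $T_i$ and $\hat d_i$ for the distance to the rest of the solid, and define
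\begin{equation}\label{eq:sigma}
 \sigma^2:=\min_{0\le i\le N}\,(d_i+\beta_i)\bigl(d_i+\min\{\beta_i,\hat d_i\}\bigr).
\end{equation}
Under the ball and curvature conditions (G1)--(G3) of Section~\ref{sec:problem}, we prove
\begin{equation}\label{eq:intro_main}
 \norm{q}_{*,b}\asymp\norm{q}_{*,0}+\Kn{q}{\sigma}.
\end{equation}
The constants depend only on $n$ and on the constant $\Lambda$ in (G3). The gaps may be arbitrarily small, the arrangement is arbitrary, and $T_0$ may be arbitrarily rough away from the slipping grains. If $\Omega$ satisfies Hardy's inequality, the first term can be dropped, at a cost depending on the Hardy constant. The inverse Schur complement is then equivalent to $I+L_\sigma^{-1}$, where $L_\sigma=-\dv(\sigma^2\nabla\,\cdot\,)$ with the natural boundary condition. For a time step $\tau$ one replaces $\sigma^{-2}$ by $\sigma^{-2}+\tau^{-1}$.

The proofs of the lower bound in \cite{XXZGX,XXG} use test velocities that vanish on the walls, and such velocities cannot detect slip. We test instead with the Darcy velocity of the minimizer in the sum norm. This field is tangent to the walls, and its curl is controlled whenever the weight is Lipschitz. The upper bound comes from a Hardy inequality with a boundary term in a layer along the grains.

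Sum norms for slender no-slip channels are due to Sande, Koch, Kuchta and Mardal \cite{SKKM}. They also observed numerically that the mass preconditioner deteriorates when a no-slip wall faces a free-slip wall. Lozinski \cite{Lozinski} uses a related cellwise norm for no-slip perforations. Periodic homogenization with slip is treated by Allaire \cite{Allaire} and by Fabricius and Gahn \cite{FG}, and estimates uniform in the friction on a fixed domain are given in \cite{AACG}. We know of no earlier description of the pressure norm that is uniform in both the gap and the slip length. Our Hardy inequality uses Davies's averaging over directions \cite{Davies}, which Kova\v{r}\'ik and Laptev \cite{KL} adapted to Robin conditions. In the no-slip case, links between inf-sup, Hardy and weighted Poincar\'e inequalities go back to Dur\'an \cite{Duran} and Zsupp\'an \cite{Zsuppan}.

The paper contributes the following.
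\begin{enumerate}
\item \textbf{The pressure norm with slip.} Theorem~\ref{thm:main} proves \eqref{eq:intro_main} under (G1)--(G3), uniformly in the time step. Corollary~\ref{cor:single} recovers \eqref{eq:source} as a special case.
\item \textbf{A lower bound on every domain.} Theorem~\ref{thm:lower} holds on any bounded open set whose slip boundary is smooth and whose no-slip boundary is nonempty, with an explicit constant. Without slip, it replaces the unspecified dimensional constant of \cite{XXG} by $2$.
\item \textbf{Extruded pillars and a sharp threshold.} Theorem~\ref{thm:extruded} determines the norm for planar packings satisfying (G1)--(G3) that are extruded between no-slip plates. For a square array of circular pillars, Proposition~\ref{prop:threshold} shows that every weighted sum norm fails when $b/\eps\to\infty$.
\end{enumerate}

The setting is fixed in Section~\ref{sec:problem}, and the equivalences are proved in Section~\ref{sec:main}. Section~\ref{sec:precond} gives the resulting preconditioner, and Section~\ref{sec:conclusion} records what remains open.

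\section{Mathematical Description of the Problem}\label{sec:problem}

\paragraph{Notation.}
An unlabelled norm is that of $L^2(\Omega)$. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants, whose dependence is specified in each statement. We write $Dv=\frac12(\nabla v+\nabla v^\top)$ and $|\curl v|^2=\sum_{i<j}(\partial_iv_j-\partial_jv_i)^2$.

\subsection{Geometric configuration}\label{subsec:geometry}

\paragraph{Fluid domain and walls.}
Throughout, $\Omega\subset\R^n$, $n\ge2$, is bounded and open, and $d(x)=\dist(x,\partial\Omega)$. The boundary consists of a slip part $\Gamma$ and a nonempty no-slip part $\Gamma_0=\partial\Omega\setminus\Gamma$. The set $\Gamma$ is relatively open and may be empty. Near each point of $\Gamma$, the set $\Omega$ is one side of a $C^\infty$ hypersurface. No regularity is required of $\Gamma_0$.

Let $\nu$ be the unit normal on $\Gamma$ that points into the fluid. Let $\II(\xi)=\xi\cdot\partial_\xi\nu$ be the second fundamental form, with extreme eigenvalues $\kappa_{\min}\le\kappa_{\max}$. With this sign, convex solids have nonnegative curvature. The slip length is a function $b:\Gamma\to(0,\infty]$ with $1/b$ continuous, and $b=\infty$ means perfect slip.

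\paragraph{Packings.}
We call $\Omega$ a \emph{packing} if its complement is the union of pairwise disjoint closed sets $T_0,\dots,T_N$, $N\ge0$, with $\Gamma_0=\partial T_0$ and $\Gamma=\bigcup_{i\ge1}\partial T_i$. Here each \emph{grain} $T_i$, $i\ge1$, is the closure of a smooth bounded open set, and $b=b_i$ is constant on $\partial T_i$. The set $T_0$ contains the exterior of the container and all no-slip obstacles. Each grain is assigned a radius $R_i>0$, and we put
\[
 \beta_0=0,\qquad \beta_i=\min\{b_i,R_i\}\quad(i\ge1).
\]
We use the following conditions, for all $i\ge1$ and one constant $\Lambda\ge1$.
\begin{itemize}
\item[\textbf{(G1)}] \emph{Smoothness.} Each $y\in\partial T_i$ lies on the boundary of a ball of radius $R_i$ contained in $T_i$, and on the boundary of an open ball of radius $R_i$ disjoint from $T_i$.
\item[\textbf{(G2)}] \emph{Neighbours.} If $j\ne i$, $j\ge0$, $y\in\partial T_j$ and $\dist(y,T_i)<R_i$, then $y$ belongs to a closed ball of radius $R_i$ contained in $T_j$.
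\item[\textbf{(G3)}] \emph{Curvature plus friction.} On $\partial T_i$ we have $\kappa_{\min}+1/b_i\ge1/(\Lambda\beta_i)$.
\end{itemize}
None of these restricts the gaps. By (G1), the principal curvatures of $\partial T_i$ lie in $[-1/R_i,1/R_i]$. Hence (G3) holds with $\Lambda=2$ for a grain of any shape if $b_i\le R_i/2$. It holds for every $b_i\in(0,\infty]$ if $\kappa_{\min}\ge1/(\Lambda R_i)$. In particular, disjoint closed balls with radii in $[R,\Lambda R]$ inside an open box satisfy (G1)--(G3) with $R_i=R$, whatever their positions and slip lengths.

\paragraph{The Hardy constant.}
Some statements assume in addition that
\begin{equation}\label{eq:hardy}
 \norm{f/d}\le C_H\norm{\nabla f}\qquad\forall f\in C_c^\infty(\Omega).
\end{equation}
This holds with $C_H^2\le16/\vartheta$ if the solid fills at least a fraction $\vartheta$ of each ball $B(x,2d(x))$, $x\in\Omega$. Indeed, at least that fraction of the rays from $x$ then leave $\Omega$ within distance $2d(x)$, and one averages the one-dimensional Hardy inequality over directions \cite{Davies}. For the ball packings above, $C_H$ is therefore bounded in terms of $n$ and $\sup d/R$, independently of the gaps.

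\subsection{The Stokes problem and the inf-sup norms}

Normalize the viscosity to one. Let $\lambda=1/\tau$ for a backward-Euler step of size $\tau$, and $\lambda=0$ for steady flow. The problem is
\[
 \begin{cases}
 \lambda u-2\dv Du+\nabla p=f,\quad \dv u=0&\text{in }\Omega,\\
 u\cdot\nu=0,\quad (2Du\,\nu)_{\rm tan}=b^{-1}u&\text{on }\Gamma,\\
 u=0&\text{on }\Gamma_0.
 \end{cases}
\]
Its velocity space is the completion of
\[
 V=\{v\in H^1(\Omega)^n: v\cdot\nu=0\text{ on }\Gamma,\ v=0\text{ near }\Gamma_0\},
\]
and its energy is
\[
 a(v)=2\norm{Dv}^2+\int_\Gamma b^{-1}|v|^2+\lambda\norm{v}^2 .
\]
Every $v\in V$ is supported in a compact subset of $\Omega\cup\Gamma$ and satisfies the classical identities
\begin{align}
 \norm{\nabla v}^2&=\norm{\dv v}^2+\norm{\curl v}^2+\int_\Gamma\II(v),\label{eq:gaffney}\\
 2\norm{Dv}^2&=\norm{\nabla v}^2+\norm{\dv v}^2+\int_\Gamma\II(v).\label{eq:korn}
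\end{align}
Both follow from $\int_\Omega\sum_{i,j}\partial_iv_j\,\partial_jv_i=\norm{\dv v}^2+\int_\Gamma\II(v)$; see \cite[Theorem 3.1.1.1]{Grisvard}.

For $q\in L^2(\Omega)$ define
\begin{align*}
 \norm{q}_{*,b}&=\sup\Bigl\{\int_\Omega q\,\dv v: v\in V,\ a(v)\le1\Bigr\},\\
 \norm{q}_{*,0}&=\sup\Bigl\{\int_\Omega q\,\dv v: v\in H_0^1(\Omega)^n,\ \norm{\nabla v}^2+\lambda\norm{v}^2\le1\Bigr\}.
\end{align*}
The second is the no-slip norm of \cite{XXZGX}. Both vanish on constants, so we need not normalize the mean of $q$. For $v\in C_c^\infty(\Omega)^n$, the identities above give $a(v)\le2(\norm{\nabla v}^2+\lambda\norm v^2)$. Therefore
\begin{equation}\label{eq:trivial}
 \norm{q}_{*,0}\le\sqrt2\,\norm{q}_{*,b}.
\end{equation}

\section{Norm Equivalence with Slip}\label{sec:main}

\subsection{Pressure-stability norms}

For a bounded continuous weight $\rho>0$ on $\Omega$, let $\mathcal H_\rho$ be the Hilbert space of all $\phi\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$ with $\rho\nabla\phi\in L^2(\Omega)^n$. Put
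\[
 \Kn{q}{\rho}=\inf_{\phi\in\mathcal H_\rho}\bigl(\norm{q-\phi}^2+\norm{\rho\nabla\phi}^2\bigr)^{1/2},
 \qquad \rho_\lambda=(\rho^{-2}+\lambda)^{-1/2}.
\]
If $\rho\le C\tilde\rho$ with $C\ge1$, then $\Kn{q}{\rho_\lambda}\le C\Kn{q}{\tilde\rho_\lambda}$. Writing $q=(q-\phi)+\phi$ and integrating the second part by parts gives
\begin{equation}\label{eq:pairing}
 \int_\Omega q\,\dv v\le\Kn{q}{\rho}\bigl(\norm{\dv v}^2+\norm{v/\rho}^2\bigr)^{1/2}.
\end{equation}
This is valid for $v\in C_c^\infty(\Omega)^n$. It is valid for all $v\in V$ if $\rho$ is continuous and positive on $\Omega\cup\Gamma$.

For a packing, let $d_i=\dist(\cdot,T_i)$ and $\hat d_i=\min_{j\ne i}d_j$, and define $\sigma$ by \eqref{eq:sigma}. The term with $i=0$ is $d_0^2$. The weight $\sigma$ is continuous and positive on $\Omega\cup\Gamma$, and
\begin{equation}\label{eq:sigma_bounds}
 d\le\sigma\le d_i+\beta_i\qquad(0\le i\le N).
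\end{equation}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$, $n\ge2$, be a packing that satisfies \textup{(G1)--(G3)}, and let $\lambda\ge0$. There are $c,C>0$, depending only on $n$ and $\Lambda$, such that for all $q\in L^2(\Omega)$
\begin{equation}\label{eq:main}
 c\bigl(\norm{q}_{*,0}+\Kn{q}{\sigma_\lambda}\bigr)\le\norm{q}_{*,b}\le C\bigl(\norm{q}_{*,0}+\Kn{q}{\sigma_\lambda}\bigr).
\end{equation}
If \eqref{eq:hardy} also holds, then
\begin{equation}\label{eq:main_hardy}
 c\,\Kn{q}{\sigma_\lambda}\le\norm{q}_{*,b}\le C(1+C_H)\Kn{q}{\sigma_\lambda}.
\end{equation}
\end{theorem}

\paragraph{Meaning of the weight.}
In the middle of a throat of width $h$ between two grains with the same $\beta_i=\beta$, we have $\sigma^2\asymp h(h+\beta)$. This is the order of the permeability $h^2/12+bh/2$ of a flat slit with slip length $b$, except that $b$ is capped at the radius of the grains. The cap reflects \eqref{eq:korn}, in which curvature acts as additional friction.

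\begin{remark}[The second term in \eqref{eq:main} is needed]\label{rem:needed}
Take $\lambda=0$ and two unit disks centred at $(0,\pm(1+h/2))$, $h<1/4$, in a large square. Give them slip length $b$, and let $R_i=1$ and $\beta=\min\{b,1\}$. Fix $0\ne g\in C_c^\infty(-1,1)$. Let $q=g(x_1/\sqrt h)$ between the disks and $q=0$ elsewhere. Poincar\'e's inequality across the gap gives
\[
 \norm{q}_{*,0}^2\le Ch^2\norm{\nabla q}^2\le Ch\norm q^2.
\]
On $Q=(-\sqrt h,\sqrt h)\times(-h/4,h/4)$ we have $\sigma^2\ge ch(h+\beta)$. Poincar\'e's inequality on $Q$ then gives $\Kn{q}{\sigma}^2\ge c(h+\beta)\norm q^2$. By Theorem~\ref{thm:main},
\[
 \norm{q}_{*,b}^2\ge c(1+\beta/h)\norm q_{*,0}^2.
\]
On the other hand, $\norm q_{*,b}\le\norm q=\norm q_{*,0}$ for $q=\Delta\psi$ with $\psi\in C_c^\infty(\Omega)$. So even the exact no-slip Schur complement, used as a preconditioner, gives a condition number of at least $c(1+\beta/h)$.
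\end{remark}

\paragraph{Plan of the proof.}
Section~\ref{subsec:upper} splits a velocity into a no-slip part and a part supported along the grains, and bounds the latter by a Hardy inequality. Section~\ref{subsec:darcy} proves a lower bound on an arbitrary domain, with an intrinsic weight $w$. Section~\ref{subsec:lower} shows that $\sigma\le7w$ in a packing.

\subsection{Upper bound}\label{subsec:upper}

In this subsection $\Omega$ is a packing that satisfies (G1) and (G2). Put $\theta=1/100$. For $x\in\Omega$ and a unit vector $e$, let
\[
 s(x,e)=\inf\{s>0:x+se\notin\Omega\},
\]
and call $x+s(x,e)e$ the exit point. The first lemma says that a solid close to $x$ is visible from $x$ in a fixed cone of directions.

\begin{lemma}\label{lem:rays}
Let $x\in\Omega$ and $d_i(x)<\theta R_i$ for some $i\ge1$. For each $j\ge0$ with $d_j(x)<\theta R_i$ there is a unit vector $e_j$ with the following properties.
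\begin{enumerate}[label=\textup{(\alph*)}]
\item If the angle between $e$ and $e_j$ is at most $\pi/4$, then $s(x,e)\le2d_j(x)$ and the exit point lies on $T_j$.
\item For two distinct such indices $j,k$, the angle between $e_j$ and $-e_k$ is at most $\pi/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_i$. Every point of $\partial\Omega$ within distance $2\theta R$ of $x$ is at distance less than $R$ from $T_i$. By (G1) and (G2), it belongs to a closed ball of radius $R$ contained in its own piece $T_l$. Let $c_j$ be the centre of such a ball at a point of $T_j$ nearest to $x$. Then $|c_j-x|=R+d_j$, and we set $e_j=(c_j-x)/|c_j-x|$.

We use an elementary fact: two vectors of length at most $r$, which form an angle at most $\alpha\in[\pi/2,\pi]$, differ by at most $2r\sin(\alpha/2)$.

(a) We have
\[
 |x+2d_je-c_j|^2\le(R+d_j)^2-2\sqrt2\,d_j(R+d_j)+4d_j^2\le R^2,
\]
so $s(x,e)\le2d_j$. Suppose that the exit point $z$ lies on $T_l$ with $l\ne j$. Let $c$ be the centre of a ball of radius $R$ in $T_l$ that contains $z$. From $|z-c|\le R<|x-c|$ we get $e\cdot(c-x)>0$. Thus $c-x$ and $c_j-x$ form an angle less than $3\pi/4$, and both have length at most $(1+2\theta)R$. Hence
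\[
 |c-c_j|\le2(1+2\theta)R\sin(3\pi/8)<2R,
\]
which contradicts $T_l\cap T_j=\emptyset$.

(b) Otherwise $|c_j-c_k|\le2(1+\theta)R\sin(7\pi/16)<2R$, the same contradiction.
\end{proof}

Define the wall layer
\[
 U=\{x\in\Omega: d_i(x)<\theta\beta_i\text{ for some }i\ge1\}.
\]

\begin{lemma}[Hardy inequality in the wall layer]\label{lem:layer}
If $f\in H^1(\Omega)$ vanishes near $\Gamma_0$, then
\begin{equation}\label{eq:layer}
 \int_U\frac{f^2}{\sigma^2}\le C_n\Bigl(\norm{\nabla f}^2+\sum_{i\ge1}\frac1{\beta_i}\int_{\partial T_i}f^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By density we may assume that $f$ is smooth up to $\Gamma$.

\emph{Step 1: an inequality on chords.} For $g\in C^1[0,L]$ and $\beta>0$, integration by parts gives
\[
 \int_0^L\frac{g^2}{(s+\beta)^2}\le\frac{g(0)^2}\beta+2\int_0^L\frac{|gg'|}{s+\beta}
 \le\frac{g(0)^2}{\beta}+\frac12\int_0^L\frac{g^2}{(s+\beta)^2}+2\int_0^L g'^2.
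\]
The Cauchy--Schwarz inequality gives $g(s)^2\le(L+\beta)\bigl(g(0)^2/\beta+\int_0^Lg'^2\bigr)$. Together these yield
\begin{equation}\label{eq:oneD}
 \int_0^L\Bigl(\frac1{(s+\beta)^2}+\frac1{L(L+\beta)}\Bigr)g^2\,ds\le5\int_0^Lg'^2\,ds+\frac{3g(0)^2}{\beta}.
\end{equation}
If $g$ vanishes near $0$, this also holds for $\beta=0$ without the last term.

Now let $s=s(x,e)$ and $L=s(x,e)+s(x,-e)$, and let $\beta=\beta_j$ when the exit point lies on $T_j$. Put
\[
 W(x,e)=\frac1{(s+\beta)^2}+\frac1{L(L+\beta)}.
\]
Apply \eqref{eq:oneD} on each chord of $\Omega$ parallel to $e$, measuring $s$ from its exit point, and integrate over the chords. A point of $\Gamma$ is the exit point of at most one such chord, and projection along $e$ does not increase area. So for every $e$,
\begin{equation}\label{eq:chords}
 \int_\Omega W(x,e)f^2\,dx\le5\norm{\nabla f}^2+3\sum_{i\ge1}\frac1{\beta_i}\int_{\partial T_i}f^2.
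\end{equation}

\emph{Step 2: a pointwise bound.} Let $x\in U$, and fix $i\ge1$ with $d_i<\theta\beta_i$. We claim that $W(x,e)\ge c/\sigma(x)^2$, with an absolute $c>0$, for all $e$ in a spherical cap of angular radius $\pi/8$.

If $\sigma\ge\theta\beta_i$, use the cap around $e_i$. There Lemma~\ref{lem:rays}(a) gives $s+\beta\le2d_i+\beta_i\le2\sigma/\theta$.

Suppose instead that $\sigma<\theta\beta_i$, and let $j$ attain the minimum in \eqref{eq:sigma}. The second factor in \eqref{eq:sigma} is at most the first, so
\[
 d_j+\min\{\beta_j,\hat d_j\}\le\sigma<\theta R_i.
\]
Thus Lemma~\ref{lem:rays} applies to $T_j$, and we use the cap around $e_j$, on which $\beta=\beta_j$. If $\beta_j\le\hat d_j$, then $s+\beta\le2(d_j+\beta_j)=2\sigma$. If $\hat d_j<\beta_j$, then $\hat d_j=d_k<\theta R_i$ for some $k\ne j$. By Lemma~\ref{lem:rays}(b), $-e$ is within $\pi/4$ of $e_k$. Hence $L\le2(d_j+\hat d_j)$ and $L+\beta\le3(d_j+\beta_j)$, so that $L(L+\beta)\le6\sigma^2$.

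This proves the claim, and \eqref{eq:layer} follows by averaging \eqref{eq:chords} over $e$.
\end{proof}

\begin{proposition}\label{prop:upper}
For $v\in V$, let $E(v)=\norm{\nabla v}^2+\sum_{i\ge1}\beta_i^{-1}\int_{\partial T_i}|v|^2+\lambda\norm v^2$. Then, for all $q\in L^2(\Omega)$,
\begin{equation}\label{eq:upperE}
 \int_\Omega q\,\dv v\le C_n\bigl(\norm q_{*,0}+\Kn{q}{\sigma_\lambda}\bigr)E(v)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let
\[
 \eta=\min_{i\ge1}\min\Bigl\{1,\Bigl(\frac{2d_i}{\theta\beta_i}-1\Bigr)_+\Bigr\},
\]
with $\eta=1$ if $N=0$. Then $\eta=0$ near $\Gamma$ and $\eta=1$ outside $U$. At almost every point where $\nabla\eta\ne0$, there is an $i\ge1$ with $d_i<\theta\beta_i$ and $|\nabla\eta|\le2/(\theta\beta_i)$. There $\sigma\le2\beta_i$ by \eqref{eq:sigma_bounds}. Hence $|\nabla\eta|\le4\mathbf 1_U/(\theta\sigma)$.

Write $v=v^0+v^1$, where $v^0=\eta v\in H_0^1(\Omega)^n$, and $v^1=(1-\eta)v\in V$ vanishes outside $U$. Lemma~\ref{lem:layer}, applied to each component of $v$, gives
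\[
 \norm{\nabla v^0}^2+\lambda\norm{v^0}^2+\norm{\dv v^1}^2+\norm{v^1/\sigma_\lambda}^2\le C_nE(v).
\]
Now estimate $\int q\,\dv v^0$ by the definition of $\norm q_{*,0}$, and $\int q\,\dv v^1$ by \eqref{eq:pairing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
By \eqref{eq:korn} and (G3), $E(v)\le\Lambda\,a(v)$. So Proposition~\ref{prop:upper} gives the upper bound in \eqref{eq:main}.

Assume \eqref{eq:hardy}. For $v\in C_c^\infty(\Omega)^n$ we have $\norm{\dv v}\le\norm{\nabla v}$ and $\norm{v/d_\lambda}^2\le C_H^2\norm{\nabla v}^2+\lambda\norm v^2$. By \eqref{eq:pairing},
\begin{equation}\label{eq:noslip_upper}
 \norm q_{*,0}\le(1+C_H^2)^{1/2}\Kn{q}{d_\lambda}.
\end{equation}
Since $d\le\sigma$, this gives the upper bound in \eqref{eq:main_hardy}.
\end{proof}

\subsection{The Darcy velocity as a test function}\label{subsec:darcy}

In this subsection $\Omega$, $\Gamma$ and $b$ are as in the first two paragraphs of Section~\ref{subsec:geometry}, and $\Omega$ need not be a packing. For $y\in\Gamma$ define
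\[
 \gamma(y)=\bigl(2\max\{\kappa_{\max},0\}+1/b\bigr)^{-1}\in(0,\infty],\qquad
 t(y)=\sup\{r>0:B(y+r\nu(y),r)\subset\Omega\}.
\]
Set $\ell=(\gamma\min\{\gamma,t\})^{1/2}$ on $\Gamma$ and $\ell=0$ on $\Gamma_0$, and define
\begin{equation}\label{eq:w}
 w(x)=\inf_{y\in\partial\Omega}\bigl(\ell(y)+|x-y|\bigr).
\end{equation}
The function $w$ is $1$-Lipschitz, and $d\le w\le\dist(\cdot,\Gamma_0)$. It is positive on $\Omega\cup\Gamma$, because $\gamma$ and $t$ are locally bounded below on $\Gamma$. The function $w_\lambda$ is also $1$-Lipschitz.

\begin{theorem}[Lower bound on an arbitrary domain]\label{thm:lower}
Let $\Omega\subset\R^n$ be bounded and open, with smooth slip part $\Gamma$, nonempty no-slip part $\Gamma_0$, and $1/b$ continuous. For all $\lambda\ge0$ and $q\in L^2(\Omega)$,
\[
 \Kn{q}{w_\lambda}\le\sqrt{28n}\,\norm q_{*,b}
 \qquad\text{and}\qquad
 \Kn{q}{d_\lambda}\le2\norm q_{*,0}.
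\]
\end{theorem}

The weight $w$ is chosen so that the wall terms in the energy can be absorbed.

\begin{lemma}\label{lem:divcurl}
For all $v\in V$,
\[
 a(v)\le4\norm{\dv v}^2+3\norm{\curl v}^2+(14n+15)\norm{v/w_\lambda}^2.
\]
\end{lemma}

\begin{proof}
Put $I=\int_\Gamma|v|^2/\gamma$, which is finite, and $X=\norm{v/w_\lambda}$. We first show that
\begin{equation}\label{eq:trace}
 I\le7nX^2+5X\norm{\nabla v}.
\end{equation}
This does not use tangency, so by density we may take $v$ smooth up to $\Gamma$.

For $0<s<t(y)$, the point $y$ is the unique boundary point nearest to $y+s\nu(y)$. Hence the map $(y,s)\mapsto y+s\nu(y)$ is injective on this range. Its Jacobian is $\prod_j(1+s\kappa_j)$, and the principal curvatures satisfy $\kappa_j\ge-1/t(y)$. Let $s_0(y)=\min\{\gamma,t\}/(2n)$. For $s<s_0$ the Jacobian is at least $(1-\frac1{2n})^{n-1}\ge\frac12$.

Take $y$ with $\gamma(y)<\infty$. Then $\gamma s_0=\ell^2/(2n)$, $\ell\le\gamma$ and $s_0\le\ell/4$. In particular, $w_\lambda\le w\le\frac54\ell(y)$ on the normal segment of length $s_0$. Integrating along this segment,
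\[
 \frac{|v(y)|^2}{\gamma}\le\int_0^{s_0}\Bigl(\frac{|v|^2}{\gamma s_0}+\frac2\gamma|v||\nabla v|\Bigr)ds
 \le\int_0^{s_0}\Bigl(\frac{25n}{8}\frac{|v|^2}{w_\lambda^2}+\frac52\frac{|v|}{w_\lambda}|\nabla v|\Bigr)ds .
\]
Integration over $y$ and the change of variables give \eqref{eq:trace}.

Since $\II(v)\le|v|^2/(2\gamma)$, \eqref{eq:trace} and \eqref{eq:gaffney} yield
\[
 I\le7(n+1)X^2+\norm{\nabla v}^2\le7(n+1)X^2+\norm{\dv v}^2+\norm{\curl v}^2+\tfrac12I.
\]
Thus $I\le14(n+1)X^2+2\norm{\dv v}^2+2\norm{\curl v}^2$. Finally, by \eqref{eq:gaffney} and \eqref{eq:korn},
\begin{align*}
 a(v)&=2\norm{\dv v}^2+\norm{\curl v}^2+\int_\Gamma\bigl(2\,\II(v)+b^{-1}|v|^2\bigr)+\lambda\norm v^2\\
 &\le2\norm{\dv v}^2+\norm{\curl v}^2+I+X^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\rho=w_\lambda$ and $K=\Kn{q}{\rho}$. We may assume $\norm q_{*,b}<\infty$. The infimum that defines $K$ is attained at the solution $\phi\in\mathcal H_\rho$ of
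\begin{equation}\label{eq:EL}
 \int_\Omega\rho^2\nabla\phi\cdot\nabla\psi=\int_\Omega(q-\phi)\psi\qquad\forall\psi\in\mathcal H_\rho.
\end{equation}
The coefficient $\rho^2$ is Lipschitz and positive on $\Omega\cup\Gamma$. By interior and boundary regularity for the Neumann problem \cite[Chapter 2]{Grisvard}, $\phi$ is of class $H^2$ near each point of $\Omega\cup\Gamma$. Only this qualitative fact is used. The Darcy velocity
\[
 v=-\rho^2\nabla\phi
\]
is therefore of class $H^1$ near each such point, and it satisfies $\dv v=q-\phi$ in $\Omega$ and $v\cdot\nu=0$ on $\Gamma$. Taking $\psi=\phi$ in \eqref{eq:EL} gives
\begin{equation}\label{eq:energy}
 \int_\Omega q\,\dv v=\norm{\dv v}^2+\norm{v/\rho}^2=K^2.
\end{equation}
The second derivatives of $\phi$ cancel in the curl:
\[
 \partial_iv_j-\partial_jv_i=-2\rho\,(\partial_i\rho\,\partial_j\phi-\partial_j\rho\,\partial_i\phi).
\]
Consequently
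\begin{equation}\label{eq:curl}
 |\curl v|\le2|\nabla\rho|\,|v|/\rho\le2|v|/\rho.
\end{equation}

To make $v$ admissible, let $\chi_\delta=\min\{1,(w/\delta-1)_+\}$ for $\delta>0$. This function vanishes near $\Gamma_0$, so $v_\delta=\chi_\delta v\in V$. Also $|\nabla\chi_\delta|\le2\mathbf 1_{\{w<2\delta\}}/\rho$. Since $v/\rho\in L^2$, dominated convergence shows that $\dv v_\delta$, $\curl v_\delta$ and $v_\delta/\rho$ converge in $L^2$ to $\dv v$, $\curl v$ and $v/\rho$ as $\delta\to0$. Lemma~\ref{lem:divcurl}, \eqref{eq:curl} and \eqref{eq:energy} now give
\[
 \limsup_{\delta\to0}a(v_\delta)\le4\norm{\dv v}^2+(14n+27)\norm{v/\rho}^2\le28nK^2.
\]
Hence
\[
 K^2=\lim_{\delta\to0}\int_\Omega q\,\dv v_\delta\le\sqrt{28n}\,K\norm q_{*,b},
\]
which is the first assertion.

For the second, repeat the construction with $\Gamma=\emptyset$, so that $w=d$ and $v_\delta\in H^1_0(\Omega)^n$. With $\xi=(1+\lambda d^2)^{-1}\in(0,1]$ we have $|\nabla\rho|^2\le\xi^3$ and $\lambda\rho^2=1-\xi$. By \eqref{eq:curl},
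\[
 |\curl v|^2+\lambda|v|^2\le(4\xi^3+1-\xi)\,|v|^2/\rho^2\le4|v|^2/\rho^2.
\]
Using \eqref{eq:gaffney} in place of Lemma~\ref{lem:divcurl}, we obtain $\lim_{\delta\to0}(\norm{\nabla v_\delta}^2+\lambda\norm{v_\delta}^2)\le4K^2$, and we conclude as before.
\end{proof}

\subsection{Proof of the lower bound}\label{subsec:lower}

It remains to compare the two weights. The point is that a gap between smooth solids can open only quadratically, which is a form of Glaeser's inequality \cite{Glaeser}.

\begin{lemma}\label{lem:compare}
In a packing that satisfies \textup{(G1)} and \textup{(G2)}, we have $\sigma\le7w$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$, $y\in\partial\Omega$ and $r=\ell(y)+|x-y|$. We show that $\sigma(x)\le7r$. If $y\in T_0$, then $\sigma(x)\le d_0(x)\le r$. So let $y\in\partial T_i$ with $i\ge1$. Then $d_i(x)\le r$, and \eqref{eq:sigma_bounds} settles the case $\beta_i\le6r$.

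Assume $\beta_i>6r$, and write $R=R_i$ and $t=t(y)$. By (G1), $1/\gamma(y)\le2/R+1/b_i\le3/\beta_i$. Therefore $\beta_i\min\{\beta_i,t\}\le9\ell(y)^2\le9r^2$, which forces
\[
 t\le9r^2/\beta_i<R/4 .
\]
For $t<t'\le R$, the ball $B(y+t'\nu(y),t')$ is not contained in $\Omega$, but it misses $T_i$ by (G1). Hence $\hat d_i(y)\le2t<R$. By (G1) and (G2) there are closed balls of radius $R$, with centres $c$ and $c'$, such that the first lies in $T_i$ and contains $y$, and the second lies in another piece and is within distance $2t$ of $y$.

These balls are disjoint. So the function
\[
 \Phi(z)=|z-c|+|z-c'|-2R
\]
is nonnegative on $\R^n$, and $\Phi(y)\le2t$. For $\xi\in\R^n$, the inequality between the arithmetic and geometric means gives
\[
 |y\pm\xi-c|\le|y-c|\pm\frac{(y-c)\cdot\xi}{|y-c|}+\frac{|\xi|^2}{2|y-c|},
\]
and likewise for $c'$. Since $|y-c|$ and $|y-c'|$ are at least $R$, adding the four inequalities yields
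\[
 \Phi(y+\xi)+\Phi(y-\xi)\le2\Phi(y)+2|\xi|^2/R.
\]
Take $\xi=x-y$ and use $\Phi(y-\xi)\ge0$. Then
\[
 d_i(x)+\hat d_i(x)\le\Phi(x)\le4t+2r^2/R\le38r^2/\beta_i.
\]
As $d_i(x)+\beta_i\le\frac76\beta_i$, we conclude that $\sigma(x)^2\le\frac76\cdot38r^2\le49r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bounds]
Lemma~\ref{lem:compare} and Theorem~\ref{thm:lower} give
\[
 \Kn{q}{\sigma_\lambda}\le7\Kn{q}{w_\lambda}\le7\sqrt{28n}\,\norm q_{*,b}.
\]
Together with \eqref{eq:trivial}, this proves both lower bounds.
\end{proof}

\subsection{Extruded pillars}\label{subsec:extruded}

Let $\Omega'\subset\R^2$ be a packing, and mark its associated objects with a prime. Consider
\[
 \Omega=\Omega'\times(0,L_z),\qquad\Gamma=\Gamma'\times(0,L_z),
\]
with the same slip lengths $b_i$ on the pillars and no slip on the two plates. Put $\dpl(x)=\min\{x_3,L_z-x_3\}$ and $\sigma=\min\{\sigma',\dpl\}$. The pillars have no curvature along their axes, so only friction opposes axial sliding. To account for this, define
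\[
 \norm q_\parallel=\sup\Bigl\{\int_\Omega q\,\partial_3f:\ \norm{\nabla f}^2+\int_\Gamma b^{-1}f^2+\lambda\norm f^2\le1\Bigr\},
\]
where the supremum is over scalar $f\in H^1(\Omega)$ that vanish near $\Gamma_0$.

\begin{theorem}\label{thm:extruded}
Let $\Omega'$ satisfy \textup{(G1)--(G3)}. For all $L_z>0$, $\lambda\ge0$ and $q\in L^2(\Omega)$,
\[
 \norm q_{*,b}\asymp\norm q_{*,0}+\Kn{q}{\sigma_\lambda}+\norm q_\parallel,
\]
with constants depending only on $\Lambda$. The third term can be dropped if $b_i\le\Lambda R_i$ for all $i\ge1$. The first term can be dropped if $\Omega'$ satisfies \eqref{eq:hardy}, and the constants then depend also on $C_H$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Apply Lemma~\ref{lem:layer} on horizontal slices. On vertical segments use Hardy's inequality $\norm{f/\dpl}\le2\norm{\partial_3f}$. Since $\sigma^{-2}\le\sigma'^{-2}+\dpl^{-2}$, this proves \eqref{eq:layer} on $U'\times(0,L_z)$, with boundary integrals over the lateral surfaces of the pillars. The proof of Proposition~\ref{prop:upper}, with the planar cutoff $\eta$, therefore gives \eqref{eq:upperE} on $\Omega$.

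For $v=(v',v_3)\in V$, both $(v',0)$ and $(0,v_3)$ belong to $V$. With $\kappa'$ the curvature of $\Gamma'$, \eqref{eq:korn} gives
\[
 a(v)\ge\norm{\nabla v}^2+\int_\Gamma\bigl((\kappa'+b^{-1})|v'|^2+b^{-1}v_3^2\bigr)+\lambda\norm v^2.
\]
Hence $E((v',0))\le\Lambda a(v)$ and $\int q\,\partial_3v_3\le\norm q_\parallel\,a(v)^{1/2}$. This proves the upper bound.

If $b_i\le\Lambda R_i$ for all $i$, then $b_i\le\Lambda\beta_i$. In that case $E(v)\le\Lambda a(v)$, and \eqref{eq:upperE} applies to $v$ itself. If $\Omega'$ satisfies \eqref{eq:hardy}, then so does $\Omega$, with constant $\max\{C_H,2\}$, because $d=\min\{d',\dpl\}$. As $d\le\sigma$, \eqref{eq:noslip_upper} then bounds the first term by the second.

\emph{Lower bound.} Testing with $(0,0,f)$ gives $\norm q_\parallel\le\sqrt2\norm q_{*,b}$. In view of \eqref{eq:trivial} and Theorem~\ref{thm:lower}, it remains to show that $\sigma\le7w$.

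For $y=(y',y_3)\in\Gamma$ we have $\gamma(y)=\gamma'(y')$ and $t(y)=\min\{t'(y'),\dpl(y)\}$. Thus either $\ell(y)=\ell'(y')$, or $\dpl(y)<\gamma(y)$ and $\ell(y)^2=\gamma(y)\dpl(y)\ge\dpl(y)^2$. A point of $\Gamma_0$ lies on a plate or projects to $\Gamma_0'$. In all cases,
\[
 \ell(y)+|x-y|\ge\min\{w'(x'),\dpl(x)\}.
\]
Lemma~\ref{lem:compare} for $\Omega'$ now gives $w\ge\sigma/7$.
\end{proof}

One might hope to absorb the third term by changing the weight, for example to an anisotropic permeability. This is impossible. For any measurable field $\mathsf K$ of positive semidefinite matrices, the sum norm
\begin{equation}\label{eq:tensor}
 \mathcal N(q)=\inf_{\phi\in L^2\cap H^1_{\rm loc}}\Bigl(\norm{q-\phi}^2+\int_\Omega\mathsf K\nabla\phi\cdot\nabla\phi\Bigr)^{1/2}
\end{equation}
satisfies $\mathcal N(|q|)\le\mathcal N(q)$, as one sees by replacing $\phi$ with $|\phi|$. This is the usual contraction property of Dirichlet forms, and the inf-sup norm violates it by an unbounded factor.

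\begin{proposition}[Sharp threshold]\label{prop:threshold}
Let $\eps=2^{-j}$, $j\ge1$. Let $\Omega'$ be the unit square minus the closed disks of radius $\eps/4$ centred in the cells of the $\eps$-grid. Take $L_z=1$, $\lambda=0$ and the same slip length $b\in[\eps,\infty]$ on all pillars. If a seminorm $\mathcal N$ on $L^2(\Omega)$ satisfies $\mathcal N(|q|)\le\mathcal N(q)$ and $c_1\mathcal N(q)\le\norm q_{*,b}\le c_2\mathcal N(q)$ for all $q$, with $c_1>0$, then
\[
 c_2/c_1\ge c\min\{b/\eps,\ \eps^{-2}\}^{1/4},
\]
with an absolute constant $c>0$. Consequently, for slip lengths $b_\eps\in(0,\infty]$ and $\eps\to0$, a uniformly equivalent family of norms \eqref{eq:tensor} exists if and only if $b_\eps=O(\eps)$.
\end{proposition}

\begin{proof}
Conditions (G1)--(G3) hold with $R_i=\eps/4$ and $\Lambda=1$. The Hardy constant is bounded, and $\sigma\le\eps$. Let $\zeta=\min\{1,\sqrt{\eps b}\}\in[\eps,1]$, and let $r$ be the smallest power of two with $r\ge\sqrt{\eps\zeta}$. Then $\eps\le r\le\min\{1,2\zeta\}$ and $r^2\le4\eps\zeta$. Fix a nonzero $g\ge0$ in $C_c^\infty(0,1)$, extended by zero, and set
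\[
 q(x)=\psi(x_1)\,g(x_3/\zeta),\qquad\psi(x_1)=\cos(\pi x_1/r).
\]

\emph{The norm of $q$.} Taking $\phi=q$ gives
\[
 \Kn{q}{\sigma}^2\le\eps^2\norm{\nabla q}^2\le C\eps^2\zeta/r^2\le C\eps.
\]
Next, tile the unit square by squares $Q$ of side $r$. By reflection symmetry, $\psi$ has mean zero on each $Q\cap\Omega'$. Poincar\'e's inequality holds on $Q\cap\Omega'$ with constant $Cr$. To see this, extend a function into each disk with a scale-invariant bound on its gradient, and apply the inequality on $Q$. It follows that
\[
 \Bigl|\int_{\Omega'}\psi f\Bigr|\le Cr\norm{\nabla'f}_{L^2(\Omega')}\qquad\forall f\in H^1(\Omega').
\]
After an integration by parts in $x_3$, this gives $\norm q_\parallel^2\le Cr^2/\zeta\le C\eps$. By Theorem~\ref{thm:extruded}, $\norm q_{*,b}^2\le C\eps$.

\emph{The norm of $|q|$.} Fix $\chi\ge0$ in $C_c^\infty((0,1)^2)$, equal to one on a set of area at least $9/10$. We have $|\psi|\ge1/2$ on two thirds of the square, and the disks have total area $\pi/16<1/5$. Hence $\int_{\Omega'}|\psi|\chi\ge1/6$. For $f=-\chi(x')g'(x_3/\zeta)$ we obtain
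\[
 \int_\Omega|q|\,\partial_3f=\int_{\Omega'}|\psi|\chi\ \int_0^1g'^2\ge c,
 \qquad
 \norm{\nabla f}^2+\int_\Gamma\frac{f^2}b\le C\Bigl(\frac1\zeta+\frac{\zeta}{\eps b}\Bigr)\le\frac C\zeta.
\]
Therefore $\norm{\,|q|\,}_{*,b}^2\ge\frac12\norm{\,|q|\,}_\parallel^2\ge c\zeta$.

Since $\norm{\,|q|\,}_{*,b}\le(c_2/c_1)\norm q_{*,b}$, we find $c_2/c_1\ge c(\zeta/\eps)^{1/2}$, which is the stated bound. It rules out a uniform equivalence when $b_\eps/\eps$ is unbounded as $\eps\to0$. When $b_\eps=O(\eps)$, Theorem~\ref{thm:extruded} with a larger $\Lambda$ gives one with $\mathsf K=\sigma^2I$.
\end{proof}

\subsection{Arrays with a single pore scale}

When the gaps are comparable to the grain size, the weight can be taken constant. We say that $\Omega$ has \emph{pore scale $\eps$} if $d\le M\eps$ for a fixed $M\ge1$, and the boundary of $\eps^{-1}\Omega$ is described by Lipschitz charts of a fixed size and a fixed Lipschitz constant.

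\begin{corollary}\label{cor:single}
Let $\Omega$ be as in Theorem~\ref{thm:main}, or as in Theorem~\ref{thm:extruded} with $b_i\le\Lambda R_i$. Suppose that $\Omega$ has pore scale $\eps$ and that $R_i\le M\eps$ for all $i\ge1$. Then
\[
 \norm q_{*,b}\asymp\norm q_{*,0}\asymp\Kn{q}{\eps_\lambda},\qquad\eps_\lambda=(\eps^{-2}+\lambda)^{-1/2},
\]
with constants depending only on $n$, $\Lambda$, $M$ and the chart constants.
\end{corollary}

\begin{proof}
The volume criterion of Section~\ref{subsec:geometry} gives \eqref{eq:hardy} uniformly. Thus $\norm q_{*,0}\asymp\Kn{q}{d_\lambda}$, by Theorem~\ref{thm:lower} and \eqref{eq:noslip_upper}. Since $d\le\sigma\le2M\eps$, it suffices to prove $\Kn{q}{r}\le C\Kn{q}{d_\lambda}$ for $r=\eps_\lambda\le\eps$.

Use interior cubes and boundary charts to cover $\Omega$ by uniformly John subdomains $\omega_j$ of diameter comparable to $r$, with bounded overlap. Choose them so that there is a partition of unity $\chi_j$ on $\Omega$ with $\chi_j=0$ outside $\omega_j$ and $|\nabla\chi_j|\le C/r$. Let $\phi\in\mathcal H_{d_\lambda}$ have mean $\phi_j$ on $\omega_j$. The improved Poincar\'e inequality \cite{Hurri} states that
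\[
 \norm{\phi-\phi_j}_{L^2(\omega_j)}\le C\norm{\dist(\cdot,\partial\omega_j)\nabla\phi}_{L^2(\omega_j)},
\]
with $C$ depending only on $n$ and the John constant. Moreover, $\dist(\cdot,\partial\omega_j)\le C\min\{d,r\}\le Cd_\lambda$ on $\omega_j$. For $\tilde\phi=\sum_j\phi_j\chi_j$ we have $\phi-\tilde\phi=\sum_j(\phi-\phi_j)\chi_j$ and $\nabla\tilde\phi=\sum_j(\phi_j-\phi)\nabla\chi_j$. Hence
\[
 \norm{\phi-\tilde\phi}+r\norm{\nabla\tilde\phi}\le C\norm{d_\lambda\nabla\phi},
\]
and $\tilde\phi$ is the required competitor.
\end{proof}

The planar and extruded arrays of \cite{XXZGX} have pore scale $\eps$ in the proportional-hole regime. Their Lipschitz pillars are covered by taking $N=0$, for which (G1)--(G3) are void. Corollary~\ref{cor:single} therefore contains the main theorem of \cite{XXZGX} in that regime. It also gives the time-discrete version, without the $L^2$ stability of the restriction operator that is assumed there.

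\section{Norm-induced Preconditioners}\label{sec:precond}

Let $\Omega$ be connected and Lipschitz. On the mean-zero space $L_0^2(\Omega)$, let $S$ be the Schur complement, so that $(Sq,q)=\norm q_{*,b}^2$. Let $L_\sigma$ be the self-adjoint operator of the form $\int_\Omega\sigma_\lambda^2|\nabla\phi|^2$ on $\mathcal H_{\sigma_\lambda}\cap L_0^2(\Omega)$.

\begin{corollary}\label{cor:precond}
Assume \eqref{eq:hardy} and the hypotheses of Theorem~\ref{thm:main}. Then $L_\sigma$ is invertible, and the spectrum of $(I+L_\sigma^{-1})S$ lies in $[c,\,C(1+C_H)^2]$, where $c,C>0$ depend only on $n$ and $\Lambda$.
\end{corollary}

\begin{proof}
As in \eqref{eq:EL}, the minimizer in the sum norm is $\phi=(I+L_\sigma)^{-1}q$. By \eqref{eq:energy}, the squared sum norm is the quadratic form of $P=L_\sigma(I+L_\sigma)^{-1}$. Then \eqref{eq:main_hardy} says that $cP\le S\le C(1+C_H)^2P$. The operator $S$ is invertible, by \eqref{eq:trivial} and the classical inf-sup condition on a Lipschitz domain. Hence $P$ and $L_\sigma$ are invertible, and $P^{-1}=I+L_\sigma^{-1}$.
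\end{proof}

The pressure block is thus a mass inverse plus one scalar diffusion inverse, as in \cite{CC,SKKM,XXZGX,XXG}. Slip enters only through the coefficient $(\sigma^{-2}+\lambda)^{-1}$, which is computed from the distances to the grains. By Theorem~\ref{thm:extruded}, the same block is robust for extruded pillars with $b_i\le\Lambda R_i$ and a bounded Hardy constant. By Proposition~\ref{prop:threshold}, no choice of diffusion coefficient makes it robust for all slip lengths in that geometry.

\section{Conclusion}\label{sec:conclusion}

For packings that satisfy (G1)--(G3), Navier slip adds one explicit weighted sum norm to the no-slip pressure norm, uniformly in the number of grains, the gaps, the slip lengths and the time step. Under a uniform Hardy inequality, this sum norm alone describes the Schur complement. For the square array of circular pillars between plates, a sum norm suffices exactly when the slip length is at most of the order of the period, and beyond that threshold the axial term of Theorem~\ref{thm:extruded} is needed.

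Several cases are not settled here. In dilute configurations we leave the term $\norm q_{*,0}$ in \eqref{eq:main} unevaluated. Apart from extruded pillars, the upper bound is not uniform for flat or concave walls whose slip length is much larger than $R_i$. It also does not cover a strongly slipping grain next to a much smaller obstacle. The lower bound of Theorem~\ref{thm:lower} remains valid in all these cases. Finally, a finite element version of Corollary~\ref{cor:precond} would require a uniform Fortin operator for the slip space and a comparison of the discrete and continuous weighted norms, and we prove neither.

\end{document}
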